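# The Exact Exponent of Best-Response Learning When the Other Agent Listens Through a Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns a best response rarely knows what the other agent has observed. We determine what this costs in a class of episodic problems with a static hidden state. The learner has two actions, and its observations during an episode concern only the state. The other agent hears each action correctly with probability $(1+\rho)/2$ and follows an unknown history-based policy. We consider rewards that depend only on the actions and give the learner no weakly dominant action, and accuracies between inverse polynomial and sublinear in the horizon $L$. The worst-case number of episodes needed is then $e^{\mathcal E(\rho)L+o(L)}$, where $\mathcal E$ is an explicit elliptic integral. The lower bound applies to every learner and already holds against controllers with $L^2$ nodes. If the other agent's history is disclosed after each episode, the exponent drops to the Shannon capacity $C(\rho)$. The ratio $\mathcal E/C$ always exceeds one, and it is unbounded as $\rho\to0$. The proof diagonalizes the learning problem using Lamé polynomials.

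## 1. INTRODUCTION

An agent that joins an unfamiliar teammate must find out by trial how the teammate reacts to it. With noisy sensors, each trial is hard to interpret. A robot that gets no help after signalling may have sent the wrong signal, or its signal may have been misheard.

Oliehoek and Amato [10] capture such problems in their Bayes-adaptive best-response model (BA-BRM). The model counts transitions of the environment and of the other agent's internal state. They bound the error in value once these counts have converged, but stress that the counts are hidden from the learner. They ask for analytical results on the time to convergence, including the worst case.

Standard arguments leave a large gap even in simple cases. Suppose that the learner has two actions, that each is heard correctly with probability $(1+\rho)/2$, and that an episode has $L$ stages. Trying all action sequences takes about $2^L$ episodes. An agent that waits for a password, and tolerates typical hearing errors, forces about $e^{C(\rho)L}$ episodes, where

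$$C(\rho)=\tfrac{1+\rho}{2}\ln(1+\rho)+\tfrac{1-\rho}{2}\ln(1-\rho)$$

is the capacity of its sensor.

In this paper we show that neither rate is correct. For the environments, rewards and accuracies specified in Section 3, the exponent is

$$\mathcal E(\rho)=\frac12\int_0^1\frac{1-\sqrt{1-\rho^2t}}{t\sqrt{(1-t)\bigl(1-(1-\rho^4)t\bigr)}}\,dt. \tag{1.1}$$

At the hearing accuracy 0.85 familiar from the tiger problem [8], learning takes about $1.52^L$ episodes. It would take about $1.31^L$ if the history-based counts were disclosed after each episode.

The lower bound limits every choice of prior, count representation and planner for the BA-BRM. The matching upper bound shows that the limit is attained by some learner. The hard policies are controllers with at most $L^2$ nodes, so knowing that the other agent has such a concise description does not improve the exponent.

## 2. BACKGROUND

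We briefly review the model of [10] and fix notation for noise.

### 2.1 Bayes-Adaptive Best-Response Models

A protagonist agent $i$ interacts with another agent $j$. Agent $j$ has internal states, a stochastic rule for acting in each of them, and a stochastic rule for updating them. Its internal states may be its action-observation histories or the nodes of a finite-state controller.

Pairing the environment state with this internal state gives a POMDP for agent $i$. The BA-BRM is its Bayes-adaptive version [12], in which the hidden state also contains a vector of transition counts. In the history-based representation, disclosing the counts after each episode amounts to disclosing the environment states and the history of agent $j$.

### 2.2 The Noise Operator

Fix $\rho\in(0,1)$. For $a\in\{\pm1\}^n$, let $P(\cdot|a)$ be the law of the string $z$ obtained by flipping each coordinate independently with probability $(1-\rho)/2$. The noise operator [9] is

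$$Tf(a)=\sum_z P(z|a)f(z).$$

Expectations $\mathbf E_a$ and norms $\|\cdot\|_2$ on the cube use the uniform distribution. We write $\mathbf 1$ for the all-ones string and $w\odot a$ for the coordinatewise product. Applying $T$ to $z\mapsto f(w\odot z)$ gives $a\mapsto Tf(w\odot a)$.

## 3. TIME TO CONVERGENCE: A FORMULATION

### 3.1 Listening Environments

A *listening environment* with parameter $\rho$ has finite sets of states, signals and actions, which do not depend on $L$. Each episode begins with a fresh draw of a hidden state $s$, which stays fixed during the episode. Each stage $t=1,\dots,L$ then has three steps.

1. Agent $i$ receives a signal $x_t\in\mathcal X$, and agent $j$ receives a signal of its own. Given $s$, all signals are independent, with laws $O_i(\cdot|s)$ and $O_j(\cdot|s)$.
2. The agents simultaneously choose $a_t\in\{\pm1\}$ and $b_t\in\mathcal A_j$. Agent $i$ earns $R(s,a_t,b_t)\in[-1,1]$.
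3. Agent $j$ hears $z_t$, which is $a_t$ flipped independently with probability $(1-\rho)/2$.

Agent $j$ uses a fixed, possibly randomized, history-based policy, restarted in each episode. During an episode, agent $i$ observes only its signals. The value $V(\pi)$ of a policy for agent $i$ is the expectation of the return $G=\sum_tR(s,a_t,b_t)$. An *$\epsilon$-best response* is a policy whose value is within $\epsilon$ of the maximum.

We call the reward *contested* if it does not depend on $s$ and there are actions $b^+,b^-$ with

$$R(1,b^+)>R(-1,b^+),\qquad R(1,b^-)<R(-1,b^-). \tag{3.1}$$

That is, neither action of agent $i$ weakly dominates the other. Coordination games and matching pennies are examples.

### 3.2 Learners and Feedback

A *learner* plays a number of episodes, adapting in any way, and then outputs a policy. We compare two kinds of feedback at the end of an episode.

* With *hidden counts*, the learner is told $G$, the state, and the actions of agent $j$. It is not told what agent $j$ observed.
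* With *revealed counts*, it is also told the observations of agent $j$.

Controller nodes are never disclosed. Let $N(L,\epsilon)$ be the least number of episodes with which some learner outputs an $\epsilon$-best response with probability at least $2/3$, against every policy of agent $j$.

### 3.3 The Exact Exponent

THEOREM 1. *Fix a listening environment with parameter $\rho\in(0,1)$ and a contested reward. Let $\epsilon_L=o(L)$ satisfy $\epsilon_L\ge L^{-k}$ for some constant $k$. Then*

$$\lim_{L\to\infty}\frac{\ln N(L,\epsilon_L)}{L}=\begin{cases}\mathcal E(\rho)&\text{with hidden counts,}\\ C(\rho)&\text{with revealed counts.}\end{cases}$$

*Both limits are unchanged if agent $j$ is known to use a controller with at most $L^2$ nodes.*

The hidden case is our main result. The revealed case uses standard tools and is included for comparison.

The hidden case reduces to an extremal question. If $f$ is bounded and $Tf$ is large at one point, how small can $Tf$ be on average?

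THEOREM 2. *Fix $\rho\in(0,1)$ and $\eta,k>0$. The following hold for all sufficiently large $n$.*

*(a) There is $f:\{\pm1\}^n\to[-1,1]$, depending only on $\sum_tz_t$, such that*
$$Tf(\mathbf 1)\ge\tfrac12,\qquad \|Tf\|_2^2\le e^{-(\mathcal E(\rho)-\eta)n}.$$

*(b) There is $K:\{\pm1\}^n\to\mathbb R$ with $\|K\|_2^2\le e^{(\mathcal E(\rho)+\eta)n}$ such that every real $f$ satisfies*
$$\bigl|\mathbf E_a[K(a)\,Tf(a)]-Tf(\mathbf 1)\bigr|\le n^{-k}\|f\|_\infty .$$

Part (a) supplies a hard policy for agent $j$, and part (b) supplies an estimator for agent $i$. Section 4 derives Theorem 1 from them. Section 5 proves Theorem 2.

## 4. BOUNDS FOR THE TWO REPRESENTATIONS

In this section, $\Gamma$ denotes $\mathcal E(\rho)$ when counts are hidden and $C(\rho)$ when they are revealed.

### 4.1 Finite-State Controller Policies

THEOREM 3. *Fix a listening environment with a contested reward, and let $0<\eta<\Gamma$. There is $\kappa>0$, depending only on $R$, with the following property. For all large $n$ and all $L>n$, there is a family of $2^n$ controllers with at most $n^2$ nodes each. Against a uniformly random member, any learner that plays $N\le e^{(\Gamma-\eta)n}$ episodes outputs a $\kappa(L-n)$-best response with probability at most $5e^{-\eta n/4}$. The learner may know both the environment and the family.*

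PROOF. With hidden counts, take $f$ from Theorem 2(a), applied with $\eta/2$. With revealed counts, let $f$ be the indicator of $\sum_tz_t\ge(\rho-\gamma)n$. For small $\gamma>0$, the Chernoff bound then gives $\|f\|_2^2\le e^{-(C(\rho)-\eta/2)n}$.

Put $F=Tf$. Let $\beta=\|F\|_2$ in the hidden case and $\beta=\|f\|_2$ in the revealed case. In both cases, for large $n$,

$$F(\mathbf 1)\ge\tfrac12,\qquad \|F\|_2^2\le\beta^2\le e^{-(\Gamma-\eta/2)n}.$$

*The controllers.* By (3.1), there is $\mu\in(0,1)$ such that playing $b^+$ with probability $\mu$, and $b^-$ otherwise, gives both actions of agent $i$ the same expected reward $r_0$. Let $\Delta(a)=R(a,b^+)-R(a,b^-)$, which is not identically zero. Let $\zeta=\pm\frac12\min(\mu,1-\mu)$, with the sign chosen so that

$$4\kappa:=\max_a\zeta\Delta(a)=\max_a|\zeta\Delta(a)|>0.$$

There is one controller for each password $w\in\{\pm1\}^n$. For $n$ stages it plays independent draws from the mixture above, and counts how many of the symbols it hears agree with $w$. It then chooses $b^+$ with probability $\mu+\zeta f(w\odot z_{1:n})$, and $b^-$ otherwise. It repeats that choice for the remaining $\ell=L-n$ stages. Since $f(w\odot z_{1:n})$ depends only on the number of agreements, $n(n+1)/2+2\le n^2$ nodes suffice.

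*Values.* Against password $w$,

$$V_w(\pi)=Lr_0+\zeta\,\mathbf E_\pi\Bigl[F(w\odot a_{1:n})\sum_{t>n}\Delta(a_t)\Bigr],$$

where the law of the actions under $\pi$ does not depend on $w$. Playing $w$ and then the action that maximizes $\zeta\Delta$ earns at least $Lr_0+2\kappa\ell$. A $\kappa\ell$-best response must therefore satisfy $\mathbf E_\pi|F(w\odot a_{1:n})|\ge1/4$. The average of the left side over $w$ is at most $\|F\|_2$. So any fixed policy is a $\kappa\ell$-best response for at most a fraction $4\beta$ of the passwords.

*Information.* Let $Q_w$ be the law of the learner's data and output against password $w$. Let $Q_0$ be the law when $f$ is replaced by zero. These laws differ only through the final choice of agent $j$ in each episode.

Given the rest of that episode's data, the final choice is $b^+$ with probability $\mu$ under $Q_0$ and $\mu+\zeta q$ under $Q_w$. Here $q=F(w\odot a_{1:n})$ with hidden counts, and $q=f(w\odot z_{1:n})$ with revealed counts. The relative entropy of the first coin with respect to the second is at most

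$$\frac{\zeta^2q^2}{(\mu+\zeta q)(1-\mu-\zeta q)}\le\frac{4\zeta^2q^2}{\mu(1-\mu)}\le q^2 .$$

For every $a$ and $z$, the average of $q^2$ over $w$ is $\beta^2$. The chain rule, with expectations taken under $Q_0$, gives $\mathbf E_w\mathrm{KL}(Q_0\|Q_w)\le N\beta^2$. By Pinsker's and Jensen's inequalities, the success probability is at most $4\beta+\beta\sqrt{N/2}\le5e^{-\eta n/4}$. □

The policy that a BA-BRM agent executes in any episode is the output of a learner. Against this family, such an agent therefore loses at least $(1-o(1))\kappa(L-n)$ in expectation in each of its first $e^{(\mathcal E(\rho)-\eta)n}$ episodes. This holds even with exact inference, exact planning, and the correct prior over passwords.

### 4.2 History-Based Policies

THEOREM 4. *Fix a listening environment with any reward, and fix $\eta,k>0$. For large $L$ and any $\epsilon\in[L^{-k},1]$, there is a learner that plays at most $e^{(\Gamma+\eta)L}$ episodes and has the following guarantee against every policy of agent $j$. With probability at least $1-e^{-L}$, it estimates the values of all policies of agent $i$ within $\epsilon/2$, and so finds an $\epsilon$-best response.*

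*The learner need not know the law of the state, $O_i$ or $O_j$. With hidden counts, the only end-of-episode feedback it uses is $G$.*

PROOF. Partition $\mathcal X^L$ into classes $\theta$ of sequences with the same symbol frequencies. There are $M\le(L+1)^{|\mathcal X|}$ classes. Let

$$W_\theta(a)=\mathbf E\bigl[G\,\mathbb I\{x\in\theta\}\bigr]$$

when agent $i$ plays the fixed sequence $a\in\{\pm1\}^L$.

Given $s$ and $a$, the signal sequence $x$ is independent of $G$, and its probability depends only on its class. Signals are also unaffected by actions. Hence a deterministic policy that plays $a^\pi(x)$ on signals $x$ has value

$$V(\pi)=\sum_\theta\frac1{|\theta|}\sum_{x\in\theta}W_\theta(a^\pi(x)). \tag{4.1}$$

Randomized policies are mixtures of deterministic ones. It thus suffices to estimate every $W_\theta(w)$ within $\epsilon/(2M)$.

Write $R(s,a,b)=R_0(s,b)+aR_1(s,b)$, so that $|R_0|+|R_1|\le1$. Define

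$$\tilde G=\sum_t\Bigl(R_0(s,b_t)+\frac{z_t}{\rho}R_1(s,b_t)\Bigr).$$

The noise in $z_t$ is independent of $(s,x,b_t)$, so replacing $G$ by $\tilde G$ does not change $W_\theta$. Given $z$, the law of $(s,x,b_{1:L})$ does not depend on $a$. Therefore

$$W_\theta=Tf_\theta,\qquad f_\theta(z)=\mathbf E[\tilde G\,\mathbb I\{x\in\theta\}\mid z],\qquad \|f_\theta\|_\infty\le L/\rho .$$

The learner plays independent uniform sequences $a$. With hidden counts, its one-episode estimate of $W_\theta(w)$ is

$$K(w\odot a)\,G\,\mathbb I\{x\in\theta\}.$$

Here $K$ comes from Theorem 2(b), with $n=L$, with $\eta/2$, and with a sufficiently large polynomial exponent. Applying that result to $z\mapsto f_\theta(w\odot z)$ bounds the bias by $\epsilon/(4M)$.

With revealed counts, the estimate is $K'(w\odot z)\,\tilde G\,\mathbb I\{x\in\theta\}$, where

$$K'(z)=2^LP(z|\mathbf 1)\,\mathbb I\Bigl\{\sum_tz_t\le(\rho+\gamma)L\Bigr\}.$$

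Since $z$ is uniform, Hoeffding's inequality bounds the bias by $(L/\rho)e^{-\gamma^2L/2}\le\epsilon/(4M)$. For small $\gamma>0$ we also have $\|K'\|_2^2\le\max K'\le e^{(C(\rho)+\eta/2)L}$.

In both cases, the variance is at most $v=(L/\rho)^2e^{(\Gamma+\eta/2)L}$. By Chebyshev's inequality, the mean of a batch of $\lceil128M^2v/\epsilon^2\rceil$ estimates is within $\epsilon/(2M)$ of $W_\theta(w)$ with probability at least $7/8$. The median of $8L+1$ batch means fails with probability at most $e^{-2L}$. The same episodes serve all $M2^L$ pairs $(\theta,w)$, and a union bound completes the proof. □

PROOF OF THEOREM 1. Theorem 4 with accuracy $\min(\epsilon_L,1)$ gives the upper bound. Theorem 3 with $n=L-\lceil\epsilon_L/\kappa\rceil=L-o(L)$ gives the lower bound. Let $\eta\to0$. □

## 5. SOLVING THE EXTREMAL PROBLEM

The Fourier basis of the cube diagonalizes $T$, but it does not control $\|f\|_\infty$. We instead work with the law of $\sum_tz_t$. This sum takes only $n+1$ values, so on these values the unweighted $\ell_1$, $\ell_2$ and $\ell_\infty$ norms agree up to polynomial factors. After a bounded change of inner product, the problem is diagonalized by a classical differential operator.

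Throughout, $\tau=\rho^2$, $c=\cos\varphi$, $\sigma=\sin\varphi$, and $\mathrm i$ is the imaginary unit. Let $\mathcal H$ be the complex span of

$$e_m=c^{n-m}\sigma^m,\qquad 0\le m\le n.$$

This is also the span of $e^{\mathrm iy\varphi}$ for $y=-n,-n+2,\dots,n$. Put $\omega=\sqrt{c^2+\tau^2\sigma^2}$, so that $\tau\le\omega\le1$. On smooth $2\pi$-periodic functions, define

$$\langle\psi,\tilde\psi\rangle=\frac1{2\pi}\int_0^{2\pi}\psi\,\overline{\tilde\psi}\,\frac{d\varphi}{\omega},\qquad 
\mathcal L\psi=-\omega(\omega\psi')'+n(n+1)(1-\tau^2)\sigma^2\psi . \tag{5.1}$$

This is Lamé's operator in trigonometric form. Integration by parts shows that it is symmetric for $\langle\cdot,\cdot\rangle$.

To compute its action on $\mathcal H$, put $l=n-m$ and use

$$\frac{e_m''}{e_m}=\frac{m(m-1)}{\sigma^2}+\frac{l(l-1)}{c^2}-n^2,\qquad \frac{\sigma c\,e_m'}{e_m}=m-n\sigma^2,\qquad \omega\omega'=-(1-\tau^2)\sigma c .$$

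These identities give

$$\mathcal Le_m=-m(m-1)e_{m-2}+\beta_me_m-\tau^2l(l-1)e_{m+2},\qquad \beta_m=n(n+1)-l^2-\tau^2m^2 .$$

In the rescaled basis $u_m=\binom nm^{1/2}\rho^me_m$, the matrix becomes symmetric:

$$\mathcal Lu_m=-\alpha_{m-2}u_{m-2}+\beta_mu_m-\alpha_mu_{m+2},\qquad \alpha_m=\tau\sqrt{(m+1)(m+2)(n-m)(n-m-1)}. \tag{5.2}$$

The even and odd indices form two tridiagonal blocks with nonzero off-diagonal entries. Each block therefore has simple eigenvalues. Choose a real eigenbasis

$$\psi_\nu=\sum_mv_{\nu,m}u_m,\qquad \mathcal L\psi_\nu=h_\nu n^2\psi_\nu,\qquad\langle\psi_\nu,\psi_\nu\rangle=1,$$

with each $\psi_\nu$ supported on one block.

This basis is orthogonal in two senses. The functions $\psi_\nu$ are orthonormal for (5.1), and the coefficient vectors $v_\nu$ are orthogonal in $\mathbb R^{n+1}$. Within a block, both facts follow from symmetry and simplicity of the eigenvalues. Between blocks, both follow from parity. Define

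$$\lambda_\nu=\Bigl(\sum_mv_{\nu,m}^2\Bigr)^{-1}.$$

The link to the noise operator is the characteristic function

$$\phi_a(\varphi)=\sum_zP(z|a)\,e^{\mathrm i\varphi\sum_tz_t}=\prod_{t=1}^n(c+\mathrm i\rho a_t\sigma)\in\mathcal H .$$

LEMMA 1. *Write $\phi_a=\sum_\nu X_\nu(a)\psi_\nu$. The functions $X_\nu$ are invariant under permutations of the coordinates. They are pairwise orthogonal on the cube, and $\|X_\nu\|_2^2=\lambda_\nu$.*

PROOF. Expanding the product gives $\phi_a=\sum_m\mathrm i^mq_m(a)u_m$, where

$$q_m(a)=\binom nm^{-1/2}\sum_{|U|=m}\prod_{t\in U}a_t .$$

The $q_m$ are permutation invariant and orthonormal on the cube. Orthogonality of the vectors $v_\nu$ gives $X_\nu=\lambda_\nu\sum_m\mathrm i^mv_{\nu,m}q_m$. Hence $\mathbf E_a[X_\nu\overline{X_{\nu'}}]=\lambda_\nu\lambda_{\nu'}\sum_mv_{\nu,m}v_{\nu',m}$, which proves the claims. □

Next we locate $\phi_{\mathbf 1}$ in the spectrum. Let $g_r=c+\mathrm ir\sigma$, so that $\phi_{\mathbf 1}=g_\rho^n$.

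LEMMA 2. *Fix a compact interval $I\subset(0,1)$, a smooth $2\pi$-periodic function $\Theta$, and $\delta,k>0$. Then*
$$\langle\Theta g_r^n,\psi_\nu\rangle=O(n^{-k}),$$
*uniformly over $r\in I$ and over $\nu$ with $|h_\nu-r^2|\ge\delta$.*

PROOF. The function $g=g_r$ never vanishes. For any smooth $\Theta$,

$$(n^{-2}\mathcal L-r^2)(\Theta g^n)=g^n\bigl(D_0\Theta+n^{-1}D_1\Theta+n^{-2}D_2\Theta\bigr).$$

Here $D_1$ and $D_2$ are differential operators of orders at most one and two, with coefficients that are smooth in $(\varphi,r)$ and independent of $n$. The operator $D_0$ is multiplication by

$$-\omega^2(g'/g)^2+(1-\tau^2)\sigma^2-r^2 .$$

Where $\sigma=0$ we have $\omega=1$ and $g'/g=\mathrm ir$, so this function vanishes. It is therefore $\sigma$ times a smooth function.

Each derivative removes at most one factor of $\sigma$. Induction on $q$ thus gives

$$(n^{-2}\mathcal L-r^2)^q(\Theta g^n)=g^n\sum_{p=0}^{2q}n^{-p}\sigma^{\max(q-2p,0)}\Theta_{q,p},$$

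where the $\Theta_{q,p}$ are smooth in $(\varphi,r)$ and independent of $n$. Since $|g|^n\le e^{-(1-r^2)n\sigma^2/2}$, every term is uniformly $O(n^{-q/2})$.

Pairing with $\psi_\nu$ and using the symmetry of $\mathcal L$ gives $(h_\nu-r^2)^q\langle\Theta g^n,\psi_\nu\rangle=O(n^{-q/2})$. Take $q\ge2k$. □

Only eigenfunctions with $h_\nu$ near $\tau$ matter, and it remains to find their $\lambda_\nu$. For $h\in(0,1)$, let

$$J(h)=\frac12\int_0^1\frac{1-\sqrt{1-ht}}{t\sqrt{(1-t)\bigl(1-(1-\tau^2)t\bigr)}}\,dt .$$

This function is continuous, and $J(\tau)=\mathcal E(\rho)$.

LEMMA 3. *If $h_\nu\to h\in(0,1)$ along a sequence of pairs $(n,\nu)$ with $n\to\infty$, then $n^{-1}\ln(1/\lambda_\nu)\to J(h)$.*

The proof is in the appendix.

PROOF OF THEOREM 2. Write $\mathcal E=\mathcal E(\rho)$. By Lemma 3, continuity and compactness, there is $\delta>0$ such that, for large $n$,

$$e^{-(\mathcal E+\eta/2)n}\le\lambda_\nu\le e^{-(\mathcal E-\eta/2)n}\quad\text{for all }\nu\in\mathcal N:=\{\nu:|h_\nu-\tau|\le2\delta\}. \tag{5.3}$$

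Let $\Pi$ be the orthogonal projection, for (5.1), onto the span of $\{\psi_\nu:\nu\in\mathcal N\}$.

*Part (a).* Choose $I=[\rho-\gamma,\rho+\gamma]\subset(0,1)$ with $\gamma>0$ and $|r^2-\tau|\le\delta$ on $I$. Put

$$\Phi=\frac{n+1}2\int_Ig_r^n\,dr .$$

Let $f_0(y)$ be the coefficient of $e^{\mathrm iy\varphi}$ in $\Phi$. We have $g_r=\frac{1+r}2e^{\mathrm i\varphi}+\frac{1-r}2e^{-\mathrm i\varphi}$, so the binomial theorem gives

$$f_0(y)=\Pr(2Y-1\in I),\qquad Y\sim\mathrm{Beta}\bigl(\tfrac{n+y}2+1,\ \tfrac{n-y}2+1\bigr).$$

Thus $0\le f_0\le1$. By Chebyshev's inequality, $f_0(y)\to1$ uniformly for $|y/n-\rho|\le\gamma/2$.

We can write $f_0(y)=\langle e^{\mathrm iy\varphi},\omega\Phi\rangle$. Define $f_1(y)=\langle\Pi e^{\mathrm iy\varphi},\omega\Phi\rangle$. Then

$$f_0(y)-f_1(y)=\sum_{\nu\notin\mathcal N}\langle e^{\mathrm iy\varphi},\psi_\nu\rangle\langle\psi_\nu,\omega\Phi\rangle .$$

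The first factor in each term has modulus at most $1/\rho$. The second is smaller than any inverse polynomial, by Lemma 2 with $\Theta=\omega$. Hence $\max_y|f_0(y)-f_1(y)|\to0$.

Regard $f_1$ as a function on the cube through $y=\sum_tz_t$. By linearity,

$$Tf_1(a)=\langle\Pi\phi_a,\omega\Phi\rangle=\sum_{\nu\in\mathcal N}X_\nu(a)\langle\psi_\nu,\omega\Phi\rangle .$$

Moreover, $\langle\omega\Phi,\omega\Phi\rangle\le\sum_yf_0(y)^2\le n+1$. Lemma 1, Bessel's inequality and (5.3) now give

$$\|Tf_1\|_2^2\le(n+1)e^{-(\mathcal E-\eta/2)n}.$$

Take $f=\frac34\operatorname{Re}f_1$. For large $n$ it is bounded by one and satisfies the required norm bound. By the law of large numbers, $Tf(\mathbf 1)\to3/4$.

*Part (b).* Put

$$K_0(a)=\sum_{\nu\in\mathcal N}\frac{X_\nu(\mathbf 1)\,\overline{X_\nu(a)}}{\lambda_\nu}.$$

We have $\sum_\nu|X_\nu(\mathbf 1)|^2=\langle\phi_{\mathbf 1},\phi_{\mathbf 1}\rangle\le1/\tau$. So Lemma 1 and (5.3) give

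$$\|K_0\|_2^2\le\tau^{-1}e^{(\mathcal E+\eta/2)n},\qquad \mathbf E_a[K_0(a)\phi_a]=\Pi\phi_{\mathbf 1}.$$

Let $D(z)=\mathbf E_a[K_0(a)P(z|a)]-P(z|\mathbf 1)$. This function is permutation invariant, so it is constant on each level set $\sum_tz_t=y$. Its sum over that set is the coefficient of $e^{\mathrm iy\varphi}$ in $\Pi\phi_{\mathbf 1}-\phi_{\mathbf 1}$.

By Lemma 2 with $\Theta=1$, the norm of $\Pi\phi_{\mathbf 1}-\phi_{\mathbf 1}$ is smaller than any inverse polynomial, and so is each of its $n+1$ coefficients. Hence $\sum_z|D(z)|\le n^{-k}$ for large $n$. Take $K=\operatorname{Re}K_0$. For real $f$, the error in (b) equals $|\operatorname{Re}\sum_zD(z)f(z)|$, which is at most $n^{-k}\|f\|_\infty$. □

Intuitively, $f_0$ is an ordinary password test that accepts the typical number of hearing errors. It also accepts wrong passwords with a small probability, which leaks information. The projection $\Pi$ changes the test by a vanishing amount, but the change cancels most of this leakage on average over the noise. A learner who sees $z$ does not have to average over the noise, so the cancellation does not affect it.

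## 6. EVALUATION OF THE RATES

PROPOSITION 1. *For every $\rho\in(0,1)$, we have $C(\rho)<\mathcal E(\rho)<\ln2$. As $\rho\to0$,*
$$\mathcal E(\rho)\sim C(\rho)\ln\frac1{C(\rho)}.$$

PROOF. We use the elementary integral

$$\int_0^1\frac{dt}{\sqrt{(1-t)(1-r^2t)}}=\frac2r\operatorname{artanh}r. \tag{6.1}$$

It implies

$$C(\rho)=\frac12\int_0^1\frac{1-\sqrt{1-\rho^2t}}{t\sqrt{1-t}}\,dt, \tag{6.2}$$

because both sides vanish at zero and have derivative $\operatorname{artanh}\rho$. Formula (1.1) differs from (6.2) only by the factor $(1-(1-\rho^4)t)^{-1/2}>1$. So $\mathcal E>C$.

This factor is at most $\rho^{-2}$. Also,

$$\frac{1-\sqrt{1-\rho^2t}}{\rho^2t}=\frac1{1+\sqrt{1-\rho^2t}}<\frac1{1+\sqrt{1-t}} .$$

Comparison with (6.2) at $\rho=1$ gives $\mathcal E(\rho)<C(1)=\ln2$.

Finally, $(1-\sqrt{1-\rho^2t})/t\sim\rho^2/2$ uniformly in $t$ as $\rho\to0$. Applying (6.1) with $r=\sqrt{1-\rho^4}$ gives $\mathcal E\sim(\rho^2/2)\ln(2/\rho^2)$, while $C\sim\rho^2/2$. □

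Numerically, hearing accuracy 0.85 gives $C\approx0.270$ and $\mathcal E\approx0.420$. Accuracy 0.60 gives $C\approx0.020$ and $\mathcal E\approx0.079$, so there hiding the counts raises the learning time to nearly its fourth power.

The inequality $\mathcal E<\ln2$ has a consequence for count-based analyses. Agent $j$ can have heard any of $2^{L-1}$ strings by the last stage, and each episode visits one of them. The learner of Theorem 4 therefore knows the value of every policy while almost all of these strings are still unvisited.

## 7. RELATED MODELS

Password constructions are a standard source of exponential lower bounds, both against finite automata [3] and in POMDPs [4]. Section 4.1 uses the usual change-of-measure argument for them. The new ingredient is the acceptance rule of Theorem 2(a), which passes the capacity rate of an ordinary error-tolerant test and is optimal in the exponent. Polynomial guarantees for partially observable games [7] require observations that are informative about the hidden state. Our learner's signals say nothing about the other agent's internal state.

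Revealed counts are a form of the hindsight observability of Lee et al. [6]. Their tabular bound is linear in the number of latent states, which for histories is at least $2^{L-1}$.

The closest learning model is the mediator feedback problem studied by Eldowa et al. [2]. There, a choice generates an observed outcome, and the outcome determines the loss. Their regret bounds use a chi-squared capacity, which for $L$ uses of our channel is at least $(1+\rho^2)^L-1$. They also show, for a particular family, that this benefit is lost under linear bandit feedback, where the outcome is not observed. A qualitative gap between the two kinds of feedback was therefore known. We are not aware of an earlier determination of the exponent with hidden outcomes for the binary symmetric channel.

Pairing a linear estimator with a testing lower bound goes back at least to Donoho [1]. Polyanskiy, Suresh and Wu [11] combine this idea with Hamming-weight symmetry and generating functions for population recovery. They estimate an input distribution from noisy outputs, and for bit-flip noise they determine the sample complexity up to a constant in the exponent. Our learner instead chooses the input and sees only a bounded random function of the output.

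Diagonalizing an integral operator through a commuting differential operator is the method of Slepian and Pollak [13]. Integral equations for Lamé functions go back to Whittaker [15], and the double orthogonality in Section 5 belongs to that classical theory. Lemma 2 is a standard type of semiclassical localization estimate. The appendix uses Sonin's monotonicity argument [14] and ratio asymptotics for slowly varying recurrences, as in [5].

## 8. CONCLUSIONS

We determined the exponent of the worst-case time to learn a best response in listening environments with contested rewards. It lies strictly between the capacity of the other agent's sensor and the rate of exhaustive search. It is the same for controllers with $L^2$ nodes as for all history-based policies, and it falls to the capacity when the other agent's history is disclosed.

These results concern the number of episodes, not computation, and we do not claim that a BA-BRM with a Dirichlet prior attains the upper bound. The analysis uses a known binary symmetric sensor and a learner that cannot observe the other agent during an episode. It does not cover the tiger and grid benchmarks of [10], where actions change the state. Exact exponents for those settings, and for other sensors, remain open.

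## APPENDIX

We prove Lemma 3. Write $\psi=\psi_\nu$ and $v_m=v_{\nu,m}$. Let $p\in\{0,1\}$ be the parity of the block that supports $\psi$. All indices $m$ below have this parity.

**Step 1: the first coefficient.** We show that $|\ln|v_p||=O(\ln n)$. The quantity $|\psi(0)|+|\psi'(0)|$ equals $|v_0|$ if $p=0$, and $\rho\sqrt n\,|v_1|$ if $p=1$. Every Fourier coefficient of $\psi$ has modulus at most one, so this quantity is at most $(n+1)^2$.

For a lower bound, put $U=n(n+1)(1-\tau^2)\sigma^2$ and

$$S=(\omega\psi')^2+(h_\nu n^2-U)\psi^2 .$$

The eigenvalue equation gives $S'=-U'\psi^2\le0$ on $[0,\pi/2]$.

The function $|\psi|$ is even and $\pi$-periodic, so it attains its maximum at some $\varphi^*\in[0,\pi/2]$. By the normalization, this maximum is at least $\rho$. At $\varphi^*$ we have $\psi'=0$ and $\psi\psi''\le0$, so the eigenvalue equation gives $U(\varphi^*)\le h_\nu n^2$. Since $U$ is increasing, $(\omega\psi')^2\le S\le S(0)$ on $[0,\varphi^*]$. Integrating,

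$$\rho\le|\psi(0)|+\frac\pi{2\tau}\sqrt{\psi'(0)^2+h_\nu n^2\psi(0)^2}.$$

Hence $|v_p|=\Omega(1/n)$.

**Step 2: the recurrence.** Put $y_m=(-1)^{(m-p)/2}v_m/v_p$, so that $y_p=1$. By Step 1, it suffices to prove

$$n^{-1}\ln\max_m|y_m|\to J(h)/2 .$$

By (5.2),

$$\alpha_my_{m+2}+\alpha_{m-2}y_{m-2}=(h_\nu n^2-\beta_m)y_m, \tag{A.1}$$

where terms with an index out of range have coefficient zero. Define

$$A(\xi)=\tau\xi(1-\xi),\qquad B(\xi)=(1-\xi)^2+\tau^2\xi^2-(1-h).$$

Uniformly in $m$, both $\alpha_m/n^2$ and $\alpha_{m-2}/n^2$ equal $A(m/n)+o(1)$. Likewise, $h_\nu-\beta_m/n^2=B(m/n)+o(1)$. We also have

$$B\mp2A=\bigl(1-(1\pm\tau)\xi\bigr)^2-(1-h).$$

Let $\xi_0=(1-\sqrt{1-h})/(1+\tau)$. It follows that $B>2A$ on $[0,\xi_0)$, and that

$$I_0=\{\xi\in[0,1]:|B(\xi)|\le2A(\xi)\}$$

is a closed interval with left endpoint $\xi_0$.

**Step 3: growth before $\xi_0$.** Fix a small $\gamma>0$, and let $m_1$ be the largest index not exceeding $(\xi_0-\gamma)n$. For large $n$ and $m\le m_1$, we have $h_\nu n^2-\beta_m\ge\alpha_m+\alpha_{m-2}$. Induction in (A.1) then shows that the ratios $r_m=y_{m+2}/y_m$ satisfy

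$$1\le r_m\le\frac{h_\nu n^2-\beta_m}{\alpha_m}=O\Bigl(\frac n{m+1}\Bigr). \tag{A.2}$$

Suppose that $m/n\to\xi\in(0,\xi_0-\gamma)$. For fixed $q$, recurrence (A.1) produces $r_m$ from $r_{m-2q}\ge1$ by $q$ maps. Each converges uniformly on $[1,\infty)$ to

$$r\mapsto B(\xi)/A(\xi)-1/r .$$

Since $B/A>2$, this map sends $[1,\infty)$ into $[B/A-1,B/A]$, where it is a contraction. Its fixed point there is $\exp\operatorname{arcosh}(B/2A)$. Letting $n\to\infty$ and then $q\to\infty$ gives $\ln r_m\to\operatorname{arcosh}(B(\xi)/2A(\xi))$.

By (A.2), dominated convergence applies with a bound of the form $\ln(\mathrm{const}/\xi)$. Indices advance in steps of two, so

$$\frac{\ln y_{m_1}}n\to\frac12\int_0^{\xi_0-\gamma}\operatorname{arcosh}\frac{B}{2A}\,d\xi. \tag{A.3}$$

**Step 4: no further exponential growth.** Let $m^*$ maximize $|y_m|$. Equation (A.1) gives $|h_\nu n^2-\beta_{m^*}|\le\alpha_{m^*}+\alpha_{m^*-2}$. So the distance from $m^*/n$ to $I_0$ tends to zero, and in particular $m^*>m_1$ for large $n$.

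For $m_1\le m\le m^*-2$, let $M_m$ be the matrix given by (A.1) that maps $(y_m,y_{m-2})$ to $(y_{m+2},y_m)$. Its norm is $O(n/(n-m))$. Only $O(\gamma n)$ of these indices have $m/n\notin I_0\cap[0,1-\gamma]$. The logarithms of their norms sum to $O(\gamma\ln(1/\gamma))\,n$.

The remaining indices are consecutive. For them, uniformly,

$$M_m=\begin{pmatrix}B/A&-1\\1&0\end{pmatrix}+o(1),\qquad |B/A|\le2,$$

with $A$ and $B$ evaluated at $m/n$. Up to sign, the entries of the $q$-th power of this limiting matrix are Chebyshev polynomials of the second kind, of degree at most $q$, evaluated in $[-1,1]$. They are therefore bounded by $q+1$.

For fixed $q$ and large $n$, uniform continuity of $B/A$ now shows that any product of $q$ consecutive such $M_m$ has norm at most $2q+3$. Since $0\le y_{m_1-2}\le y_{m_1}$, we obtain

$$0\le\frac1n\ln\frac{|y_{m^*}|}{y_{m_1}}\le O\Bigl(\gamma\ln\frac1\gamma\Bigr)+\frac{\ln(2q+3)}q+o(1).$$

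Combine this with (A.3), and let $q\to\infty$ and $\gamma\to0$. This gives

$$\frac1n\ln\max_m|y_m|\to\frac12\int_0^{\xi_0}\operatorname{arcosh}\frac B{2A}\,d\xi. \tag{A.4}$$

**Step 5: the integral.** The integral in (A.4) is the area of the region

$$0<\xi<\xi_0,\qquad\vartheta>0,\qquad B(\xi)-2A(\xi)\cosh\vartheta\ge0 .$$

Put $Z=1+\tau\cosh\vartheta$ and $t=(2Z-1+\tau^2)/Z^2$. Then

$$B-2A\cosh\vartheta=tZ^2\xi^2-2Z\xi+h .$$

This quadratic in $\xi$ is positive at $0$ and negative at $\xi_0$. The section of the region at $\vartheta$ therefore has length equal to the smaller root, $(1-\sqrt{1-ht})/(Zt)$.

Direct calculation gives

$$1-t=\frac{\tau^2\sinh^2\vartheta}{Z^2},\qquad 1-(1-\tau^2)t=\frac{(Z-1+\tau^2)^2}{Z^2},$$

$$\frac{dt}{d\vartheta}=-\frac2Z\sqrt{(1-t)\bigl(1-(1-\tau^2)t\bigr)} .$$

As $\vartheta$ increases from $0$ to $\infty$, $t$ decreases from $1$ to $0$. The area is thus

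$$\int_0^\infty\frac{1-\sqrt{1-ht}}{Zt}\,d\vartheta=\frac12\int_0^1\frac{1-\sqrt{1-ht}}{t\sqrt{(1-t)\bigl(1-(1-\tau^2)t\bigr)}}\,dt=J(h).$$

Together with (A.4) and Step 2, this proves the lemma. □
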